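# Sharp limits for the representation of normal cones to sublevels of convex functions by nearby subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Banach spaces in which the normal cone to a sublevel set of every proper, lower semicontinuous, convex function can be recovered from its subgradients on balls of radii $r_n\downarrow0$ around the reference point. The directions of these subgradients suffice if and only if the space is reflexive. The sets of subgradients suffice if and only if the space is quasi-reflexive or the ratios $r_n/r_{n+1}$ are bounded. In the remaining cases we construct functions with identical data and different normal cones. These functions are finite and continuous when the space is separable. In particular, no topology on the dual of a nonreflexive space makes the Cabot–Thibault formula valid.

## 1 Introduction

Cabot and Thibault [3] showed that a proper, lower semicontinuous (lsc), convex function $\Phi$ on a reflexive Banach space $X$ satisfies, at every $\bar x\in\operatorname{dom}\Phi$,

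$$
\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)=\limsup_{x\to\bar x}\mathbb R_+\partial\Phi(x),\tag{1}
$$

where the upper limit is taken in norm. Hantoute and Svensson [7] extended the theory to locally convex spaces by means of $\varepsilon$-subdifferentials. For a general Banach space, their Corollary 16, which goes back to [3], reads

$$
\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)=w^*\text{-}\limsup_{\substack{x\to\bar x,\ \mu\ge0\\ \mu(\Phi(x)-\Phi(\bar x))\to0\\ \mu\langle\cdot,x-\bar x\rangle\to0}}\mu\,\partial\Phi(x).\tag{2}
$$

Further formulas, for convex and quasi-convex suprema, were recently obtained in [4].

Formula (2) needs to know at which point each subgradient is taken. Formula (1) uses only the cones generated by the sets

$$
G_r(\Phi):=\bigcup_{\|x-\bar x\|\le r}\partial\Phi(x).
$$

One may therefore hope to remove the side conditions from (2), either by choosing a better topology or by replacing the upper limit with some other operation. We determine exactly how far this is possible. For every Banach space $X$ and every sequence $r_n\downarrow0$ we prove the following (Theorem 8).

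**(A)** *The cones $\mathbb R_+G_{r_n}(\Phi)$, $n\ge1$, determine the normal cone for all proper lsc convex $\Phi$ if and only if $X$ is reflexive.*

**(B)** *The sets $G_{r_n}(\Phi)$, $n\ge1$, determine the normal cone for all such $\Phi$ if and only if*

$$
\dim X^{**}/X<\infty\qquad\text{or}\qquad\sup_n r_n/r_{n+1}<\infty .
$$

For instance, in $c_0$, $\ell_1$ or $C[0,1]$, the subgradients on the balls of radii $2^{-n}$ suffice, while those on the balls of radii $1/n!$ do not. In James' space any radii suffice, but the directions alone do not.

The sufficiency in (A) is formula (1). To our knowledge, the other implications are new. Both positive cases of (B) come with explicit formulas. In the negative case of (B), with $X$ separable, any countable family of weak\*-closed convex cones occurs as the normal cones of Lipschitz convex functions with the same sets $G_{r_n}$. In nonseparable spaces our examples take the value $+\infty$ outside a separable subspace.

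Earlier negative results concern particular limiting procedures. The graph of a subdifferential need not be norm $\times$ weak\* closed [1]. In the dual of every nonreflexive space, bounded nets fail to reach the weak\* closure of some convex set [9], even after transfinitely many iterations [10, 13]. Our examples exclude every procedure based on the given data, since these data coincide. The question also differs from the determination theorems of [12] and [11], where the subdifferential, or its distance to the origin, is prescribed point by point.

The constructions use systems of functionals modelled on those of James [8] and of Davis and Johnson [6]. Hiding a functional as the weak\* limit of much larger ones is a standard device in the theory of weak\* derived sets; see [9]. The proof for quasi-reflexive spaces adapts the facial reduction of Borwein and Wolkowicz [2] to the bidual.

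Section 2 fixes the notation. Section 3 contains the two recovery formulas, and Sections 4 and 5 contain the examples. Statements (A) and (B) are deduced in Section 6. Four auxiliary lemmas are proved in the Appendix.

## 2 Notations and Definitions

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Its closed unit ball is $B_X$, and all origins are denoted by $\theta$. The space is *quasi-reflexive* if $\dim X^{**}/X<\infty$. For a set $A$ in $X$ or $X^*$, we write $\sigma_A$ for its support function and $A^-:=[\sigma_A\le0]$ for its dual cone, both relative to the pair $(X,X^*)$. The symbol $\operatorname{cl}$ denotes norm closure. The class of proper lsc convex functions is $\Gamma_0(X)$.

After a translation and the addition of a constant, **we always assume that $\bar x=\theta$ and $\Phi(\theta)=0$**. We put

$$
\mathrm N(\Phi):=\mathrm N_{[\Phi\le0]}(\theta)=[\Phi\le0]^- .
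$$

We fix a strictly decreasing sequence $(r_n)_{n\ge1}$ with limit $0$.

**Definition 1.** The sets $G_{r_n}$ *determine the normal cone in $X$* if $\mathrm N(\Phi)=\mathrm N(\Psi)$ whenever $\Phi,\Psi\in\Gamma_0(X)$ satisfy $G_{r_n}(\Phi)=G_{r_n}(\Psi)$ for all $n$. The same terminology applies to the cones $\mathbb R_+G_{r_n}$.

We use three classical facts.

*Helly's theorem.* Let $E$ be a normed space, $\zeta\in E^{**}$ and $M>\|\zeta\|$. For every finite subset of $E^*$, some $x\in E$ with $\|x\|<M$ agrees with $\zeta$ on that subset. We apply this with $E=X$ and with $E=X^*$.

*The max rule.* For a maximum $\varphi$ of finitely many continuous convex functions $\varphi_k$,

$$
\partial\varphi(x)=\operatorname{co}\bigcup\{\partial\varphi_k(x)\mid\varphi_k(x)=\varphi(x)\}.\tag{3}
$$

This remains true for the supremum of a sequence which is equi-Lipschitz near $x$ and satisfies $\limsup_k\varphi_k(x)<\varphi(x)$. Indeed, only finitely many terms then matter near $x$.

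*The Brøndsted–Rockafellar estimate.* Let $F\in\Gamma_0(X)$, $0\le s<r$ and $\varepsilon>0$. If some $x_0\in sB_X\cap\operatorname{dom}F$ satisfies $F(x_0)\le\inf_{rB_X}F+\varepsilon$, then

$$
\operatorname{dist}(\theta,\partial F(rB_X))\le\frac{\varepsilon}{r-s}.\tag{4}
$$

Indeed, for $0<\lambda<r-s$, Ekeland's principle gives $x$ with $\|x-x_0\|\le\lambda$ which minimizes $F+\frac\varepsilon\lambda\|\cdot-x\|$ on $rB_X$. Since $\|x\|<r$, the sum rule gives an element of $\partial F(x)$ of norm at most $\varepsilon/\lambda$.

## 3 Recovery from subgradient sets

In this section $\Phi\in\Gamma_0(X)$ is fixed, and we write $S:=[\Phi\le0]$ and $G_r:=G_r(\Phi)$. We first dispose of the case in which Slater's condition holds.

**Lemma 1.** *The origin minimizes $\Phi$ if and only if $\theta\in G_{r_n}$ for all $n$. If it does not minimize $\Phi$, then*

$$
\mathrm N(\Phi)=\bigcap_n\operatorname{cl}(\mathbb R_+G_{r_n}).
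$$

**Proof.** The first assertion holds because the set of minimizers is closed. Assume now that $[\Phi<0]\ne\emptyset$.

For "$\supset$", let $u=\lim\mu_ju_j$ in norm, with $\mu_j\ge0$, $u_j\in\partial\Phi(x_j)$ and $x_j\to\theta$. If $\Phi(y)<0$, lower semicontinuity gives $\Phi(y)<\Phi(x_j)$ for large $j$. Hence $\langle\mu_ju_j,y-x_j\rangle\le0$, and so $\langle u,y\rangle\le0$. Since $[\Phi<0]$ is dense in $S$, we get $u\in\mathrm N(\Phi)$.

For "$\subset$", Slater's condition gives $\mathrm N(\Phi)=\mathbb R_+\partial\Phi(\theta)\cup(\operatorname{dom}\Phi)^-$; see [7, Corollary 10]. Only $u\in(\operatorname{dom}\Phi)^-$ needs attention. For small $r$ we have $\Phi\ge-1$ on $rB_X$, so $\mu\Phi-u\ge-\mu$ there for every $\mu>0$. By (4) with $s=0$, $\operatorname{dist}(u,\mu G_r)\le\mu/r$. Let $\mu\downarrow0$. ∎

For the rest of the section, assume that $\theta$ minimizes $\Phi$. Define on $X^*$

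$$
d_r(u):=\operatorname{dist}(u,G_r),\qquad v_r(u):=\sup_{x\in rB_X}\{\langle u,x\rangle-\Phi(x)\}.
$$

The function $d_r$ is finite and nonincreasing in $r$. The function $v_r$ is convex, continuous and nondecreasing in $r$, and $0\le v_r\le r\|\cdot\|$. For $p:X^*\to\mathbb R$ put

$$
L(p):=\{y\in X\mid\langle u,y\rangle\le p(u)\text{ for all }u\in X^*\}.
$$

**Lemma 2.** *The following assertions hold.*

(i) $(r-s)\,d_r\le v_r-v_s$ *for* $0\le s<r$.

(ii) $v_R\le v_r+(R+r)\,d_r$ *for* $R,r>0$.

(iii) $L(v_r)=S\cap rB_X$ *and* $L(v_r)^-=\mathrm N(\Phi)$ *for* $r>0$.

**Proof.** For (i), apply (4) to $F=\Phi-u$ with any $\varepsilon>v_r(u)-v_s(u)$.

For (ii), take $x\in rB_X$, $x^*\in\partial\Phi(x)$ and $y\in RB_X$. Then

$$
\langle u,y\rangle-\Phi(y)\le\langle u,x\rangle-\Phi(x)+\langle u-x^*,y-x\rangle\le v_r(u)+(R+r)\|u-x^*\|.
$$

For (iii), note that $v_r$ is the conjugate of the sum of $\Phi$ and the indicator of $rB_X$. The first equality thus follows from the biconjugate theorem. The second follows because $S$ is convex and contains $\theta$. ∎

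When the ratios of the radii are bounded, no assumption on the space is needed.

**Theorem 3.** *Assume that $\theta$ minimizes $\Phi$ and that $\kappa:=\inf_n r_{n+1}/r_n>0$. Put $V:=\sum_n(r_n-r_{n+1})\,d_{r_n}$. Then*

$$
\tfrac\kappa6\,(S\cap r_1B_X)\subset L(V)\subset S,\qquad\text{and hence}\qquad\mathrm N(\Phi)=L(V)^-.
$$

**Proof.** Summing Lemma 2(i) gives $V\le v_{r_1}$. If $r_{n+1}<t\le r_n$, then $r_n\le t/\kappa$. So, pointwise on $X^*$,

$$
V\ge\int_0^{r_1}d_{t/\kappa}\,dt\ge\kappa\int_0^{r_1}d_t\,dt .
$$

By Lemma 2(ii),

$$
v_{2s}-v_s\le3s\,d_s\le6\int_{s/2}^sd_t\,dt.
$$

Summing over $s=2^{-j}r_1$, $j\ge0$, yields $v_{r_1}\le v_{2r_1}\le6V/\kappa$. We conclude by Lemma 2(iii). ∎

In a quasi-reflexive space the radii may be arbitrary, and their values do not enter the formula.

**Theorem 4.** *Assume that $X$ is quasi-reflexive and that $\theta$ minimizes $\Phi$. Let $\mathcal P$ be the set of continuous convex functions $p:X^*\to\mathbb R$ such that $p(\theta)=0$ and, for each $n$, $d_{r_n}\le M_np$ for some constant $M_n>0$. Then*

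$$
\mathrm N(\Phi)=\bigcup_{p\in\mathcal P}L(p)^- .
$$

**Proof.** Lemma 2(i) with $s=0$ shows that $v_{r_1}\in\mathcal P$. Together with Lemma 2(iii), this gives "$\subset$".

For "$\supset$", fix $p\in\mathcal P$ and consider the following subsets of $X^{**}$:

$$
A:=\partial v_{r_1}(\theta),\qquad P:=\mathbb R_+\partial p(\theta).
$$

We have $A\cap X=L(v_{r_1})$. Since $p\ge0$, we also have $\theta\in L(p)$ and $P\cap X=\mathbb R_+L(p)$. Lemma 2(ii) gives

$$
v_{r_1}\le v_{r_n}+2r_1M_np .
$$

These three functions are continuous and convex, and they vanish at $\theta$. The sum rule therefore yields $A\subset\partial v_{r_n}(\theta)+P$. Since $v_{r_n}\le v_{r_1}$ and $v_{r_n}\le r_n\|\cdot\|$, we obtain

$$
A\subset(A\cap r_nB_{X^{**}})+P\qquad\text{for all }n .
$$

Because $X$ has finite codimension in $X^{**}$, Lemma 10 of the Appendix gives $A\cap X\subset\operatorname{cl}(P\cap X)$. Taking dual cones, $L(p)^-\subset L(v_{r_1})^-=\mathrm N(\Phi)$. ∎

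## 4 Functions with the same subgradient sets

We now assume that the hypotheses of Theorems 3 and 4 on the radii and on the space both fail. The functions below are suprema of affine functions whose slopes are fixed. Only the intercepts vary, and they do so at scales lying between two consecutive radii.

**Theorem 5.** *Let $X$ be separable and not quasi-reflexive, and let $\sup_n r_n/r_{n+1}=\infty$. Fix a compact set $C_0\subset B_X$. To each closed convex set $C$ with $\theta\in C\subset C_0$ one can assign a $1$-Lipschitz convex function $\Phi_C:X\to\mathbb R_+$ so that the following assertions hold.*

(i) $[\Phi_C\le0]=C$.

(ii) *For every $n$, the set $G_{r_n}(\Phi_C)$ does not depend on $C$.*

(iii) *For any two such sets $C,C'$, every $n$ and every $x\in r_nB_X$, there is $x'\in2r_nB_X$ with*

$$
\Phi_{C'}(x')=\Phi_C(x),\qquad\partial\Phi_{C'}(x')=\partial\Phi_C(x).
$$

**Proof.** Let $(h_m)$ be a weak\*-dense sequence in $B_{X^*}$ in which each term is repeated infinitely often. Lemma 11 of the Appendix provides:

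- integers $n_1<n_2<\cdots$ and vectors $\zeta_m\in X^{**}$;
- a linearly independent sequence $(g_i)$ in $B_{X^*}$;
- a partition of $\mathbb N$ into infinite sets $I_m$.

With $\alpha_m:=r_{n_m+1}$ and $\beta_m:=r_{n_m}$, these satisfy

$$
(m+2)\alpha_m\le\beta_m\le1,\qquad(m+2)\alpha_m\|\zeta_m\|\le2^{-m-1}\beta_m,\tag{5}
$$

$$
\zeta_m(g_i)=1\ \text{ if }i\in I_m,\qquad\zeta_m(g_i)=0\ \text{ if }i\notin I_m,\tag{6}
$$

$$
g_i\xrightarrow{w^*}m\alpha_mh_m\quad\text{as }i\to\infty\text{ in }I_m,\tag{7}
$$

$$
|g_i-m\alpha_mh_m|\le\alpha_m\ \text{ on }C_0,\quad\text{for }i\in I_m.\tag{8}
$$

Put $J_m:=\bigcup_{j\ge m}I_j$.

*Step 1: the functions.* Set $c_1:=1$, and suppose that $c_1,\dots,c_k>0$ have been defined. By linear independence, there is $w_k\in X$ with $\|w_k\|=1/k$ at which $c_1g_1,\dots,c_kg_k$ take a common positive value. Call this value $c_{k+1}$, so that

$$
c_ig_i(w_k)=c_{k+1}\qquad(i\le k).\tag{9}
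$$

Then $c_{k+1}\le c_k/k$, so $(c_k)$ is nonincreasing and tends to $0$. Define

$$
\rho_m(C):=\alpha_m\bigl(2+m\sigma_C(h_m)\bigr)\in[2\alpha_m,(m+2)\alpha_m],
$$

$$
\varphi_i^C:=c_i\bigl(g_i-\rho_m(C)\bigr)\quad(i\in I_m),\qquad\Phi_C:=\sup_i\varphi_i^C .
$$

By (5), $\rho_m(C)\le1$, so $\varphi_i^C\to0$ pointwise. Thus $\Phi_C$ is finite, nonnegative, convex and $1$-Lipschitz.

*Step 2: proof of* (i). For $x\in C$ and $i\in I_m$, relation (8) gives $g_i(x)\le\rho_m(C)-\alpha_m$. Hence

$$
\varphi_i^C(x)<0\qquad\text{for all }x\in C\text{ and all }i,\tag{10}
$$

and $\Phi_C=0$ on $C$.

Conversely, let $\Phi_C(x)\le0$. By (7), $h_m(x)\le\sigma_C(h_m)+2/m$ for all $m$. Since each term is repeated infinitely often, $h_m(x)\le\sigma_C(h_m)$ for all $m$. The compactness of $C$ makes $\sigma_C$ weak\*-continuous on $B_{X^*}$. Therefore $h(x)\le\sigma_C(h)$ for all $h\in B_{X^*}$, that is, $x\in C$.

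*Step 3: the subdifferentials.* Let $x\in C$ and $k\ge1$. By (10), the first $k$ affine functions are negative near $x$, and $0\le\Phi_C(x+y)\le c_{k+1}\|y\|$ for small $y$. Since $k$ is arbitrary, $\partial\Phi_C(x)=\{\theta\}$.

If $x\notin C$, then $\Phi_C(x)>0=\lim_i\varphi_i^C(x)$, and (3) gives

$$
\partial\Phi_C(x)=\operatorname{co}\{c_ig_i\mid\varphi_i^C(x)=\Phi_C(x)\}.\tag{11}
$$

*Step 4: interpolation.* Fix $n$, and let $m$ be the least integer with $n\le n_m$. Then $\beta_m\le r_n$, while $r_n\le\alpha_j<\rho_j(C)$ for $j<m$. Consequently, for every $C$,

$$
\varphi_i^C(x)<0\qquad\text{whenever }\|x\|\le r_n\text{ and }i\notin J_m.\tag{12}
$$

Suppose that $|\lambda_j|\le(j+2)\alpha_j$ for $j\ge m$. By (5), the series $\sum_{j\ge m}\lambda_j\zeta_j$ converges, and its sum has norm at most $\beta_m/2$. By (6) and Helly's theorem, for each $k$ there is $y\in X$ such that

$$
\|y\|\le\tfrac34\beta_m,\qquad
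g_i(y)=\begin{cases}\lambda_j,&i\in I_j,\ j\ge m,\\0,&i\notin J_m,\end{cases}
\qquad\text{for all }i\le k.\tag{13}
$$

*Step 5: proof of* (ii). With $n$ and $m$ as in Step 4, we claim that

$$
G_{r_n}(\Phi_C)=\{\theta\}\cup\operatorname{co}\{c_ig_i\mid i\in J_m\}.\tag{14}
$$

The inclusion "$\subset$" follows from Step 3 and (12).

For "$\supset$", note first that $\theta\in\partial\Phi_C(\theta)$. Next take $k\ge4/\beta_m$, choose $y$ as in (13) with $\lambda_j=\rho_j(C)$, and put $x:=y+w_k$. Then $\|x\|\le\beta_m\le\min\{1,r_n\}$. By (9) and (13):

- if $i\le k$ and $i\in J_m$, then $\varphi_i^C(x)=c_{k+1}$;
- if $i\le k$ and $i\notin J_m$, then $\varphi_i^C(x)<c_{k+1}$;
- if $i>k$, then $\varphi_i^C(x)\le c_i\|x\|\le c_{k+1}$.

Thus $\Phi_C(x)=c_{k+1}>0$. By (11), $\partial\Phi_C(x)$ contains $\operatorname{co}\{c_ig_i\mid i\in J_m,\ i\le k\}$. Since $k$ can be arbitrarily large, (14) follows. Its right-hand side does not depend on $C$.

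*Step 6: proof of* (iii). If $x\in C$, take $x'=\theta$. Otherwise put $t:=\Phi_C(x)>0$ and choose $k$ with $c_{k+1}(\|x\|+1)<t$. Take $y$ as in (13) with $\lambda_j=\rho_j(C')-\rho_j(C)$, and put $x':=x+y\in2r_nB_X$. Compare the two numbers $\varphi_i^{C'}(x')$ and $\varphi_i^C(x)$:

- if $i\le k$ and $i\in J_m$, they are equal;
- if $i\le k$ and $i\notin J_m$, both are negative by (12), because $g_i(x')=g_i(x)$;
- if $i>k$, both are smaller than $t$.

So the two suprema equal $t$ and are attained at the same indices. We conclude by (11). ∎

The normal cones can be prescribed in advance, for instance as $\{\theta\}$ and $X^*$.

**Corollary 6.** *Let $X$ and $(r_n)$ be as in Theorem 5, and let $K_1,K_2,\dots$ be nonempty weak\*-closed convex cones in $X^*$. There are $1$-Lipschitz convex functions $\Phi_j$ on $X$ such that $\mathrm N(\Phi_j)=K_j$ and $G_{r_n}(\Phi_j)=G_{r_n}(\Phi_1)$ for all $j$ and $n$.*

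**Proof.** Let $(y_{j,k})_k$ be dense in $K_j^-\cap B_X$. Let $C_j$ be the closed convex hull of $\theta$ and the points $y_{j,k}/(j+k)$, $k\ge1$. By the bipolar theorem, $C_j^-=K_j$. The points $y_{j,k}/(j+k)$, $j,k\ge1$, can be arranged in a single null sequence. Hence $C_0:=\overline{\operatorname{co}}\bigcup_{j\ge1}C_j$ is a compact subset of $B_X$, and Theorem 5 applies. ∎

## 5 Functions with the same subgradient directions

If the lengths of the subgradients are discarded, a single vector of $X^{**}\setminus X$ is enough to produce an example. Moreover, the data then agree for all radii up to any given bound.

**Theorem 7.** *Let $X$ be separable and nonreflexive, and let $R>0$. There are continuous convex functions $\Phi,\Psi:X\to\mathbb R_+$, vanishing at $\theta$, such that*

$$
\mathbb R_+G_r(\Phi)=\mathbb R_+G_r(\Psi)\quad\text{for all }r\in(0,R],\qquad\mathrm N(\Phi)\ne\mathrm N(\Psi).
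$$

**Proof.** Choose $e\in X$ and $b\in X^*$ with $\|e\|=\|b\|=b(e)=1$. Lemma 12 of the Appendix gives $M>2$, a weak\*-null sequence $(f_k)$ in $B_{X^*}$, and a sequence $(z_j)$ in $MB_X$ such that

$$
f_k(e)=0,\qquad b(z_j)=0,\qquad f_k(z_j)=\begin{cases}1,&k\le j,\\0,&k>j.\end{cases}\tag{15}
$$

By dilation, it suffices to treat $R=1/(2M)$, which is less than $1/4$. Define

$$
q(x):=\sup_kf_k(x),\qquad\ell(x):=\sup_k2^{-k}\bigl(f_k(x)+b(x)^4\bigr),
$$

$$
\Psi(x):=\max_{0\le t\le1}\bigl\{2t\,q(x)+t^2(|b(x)|-1)\bigr\},\qquad\Phi:=\max\{\Psi,\ell^4\}.
$$

All four functions are nonnegative, convex and continuous, and they vanish at $\theta$.

Since $\Psi(e)=0$ and $b(e)=1$, we have $b\notin\mathrm N(\Psi)$. On the other hand, $\Phi(x)=0$ implies $f_k(x)+b(x)^4\le0$ for all $k$. Letting $k\to\infty$ gives $b(x)=0$. Hence $b\in\mathrm N(\Phi)$.

To compare the directions, we use the convex cones

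$$
H_s:=\mathbb R_+\bigl(\operatorname{co}\{f_k\mid k\ge1\}+[-s,s]\,b\bigr),\qquad s\ge0,
$$

which increase with $s$. For $\|x\|<1/2$, the maximum defining $\Psi$ is attained at $t=q(x)/(1-|b(x)|)\le2q(x)$, and

$$
\Psi(x)=\frac{q(x)^2}{1-|b(x)|}.
$$

With this $t$, the chain rule for directional derivatives gives

$$
\partial\Psi(x)=2t\,\partial q(x)+t^2\,\partial|b|(x)\subset H_{q(x)}.\tag{16}
$$

The inclusion follows from (3) if $q(x)>0$, and from $t=0$ otherwise. In the same way, for $\|x\|\le R$,

$$
\ell(x)\le\|x\|,\qquad\partial(\ell^4)(x)=4\ell(x)^3\partial\ell(x)\subset H_{4\|x\|^3}\subset H_{\|x\|^2}.\tag{17}
$$

Fix $r\le R$ and $x\in rB_X$. We show that both $\partial\Phi(x)$ and $\partial\Psi(x)$ are contained in $\mathbb R_+G_r(\Phi)\cap\mathbb R_+G_r(\Psi)$.

If $x=\theta$, both subdifferentials equal $\{\theta\}$. If $\ell(x)^4<\Psi(x)$, the two functions coincide near $x$. In the remaining case put $s:=\|x\|^2>0$. Then

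$$
q(x)^2\le\Psi(x)\le\ell(x)^4\le s^2 ,
$$

so (16), (17) and (3) give $\partial\Phi(x)\cup\partial\Psi(x)\subset H_s$.

It remains to realize the whole cone $H_s$ by both functions inside $rB_X$. The points $y_j:=2sz_j$ satisfy $\|y_j\|\le2M\|x\|^2\le\|x\|\le r$. By (15),

$$
q(y_j)=2s,\qquad b(y_j)=0,\qquad\ell(y_j)^4=s^4<4s^2=\Psi(y_j).
$$

Thus $\Phi=\Psi$ near $y_j$, and (16), (3) and (15) yield

$$
\partial\Phi(y_j)=\partial\Psi(y_j)=4s\bigl(\operatorname{co}\{f_1,\dots,f_j\}+[-s,s]\,b\bigr).
$$

As $j$ varies, the nonnegative multiples of these sets cover $H_s$. ∎

## 6 Characterizations

We can now combine the previous sections, without assuming separability.

**Theorem 8.** *Let $X$ be a Banach space and let $(r_n)$ decrease strictly to $0$.*

(A) *The cones $\mathbb R_+G_{r_n}$ determine the normal cone in $X$ if and only if $X$ is reflexive.*

(B) *The sets $G_{r_n}$ determine the normal cone in $X$ if and only if $X$ is quasi-reflexive or $\sup_n r_n/r_{n+1}<\infty$.*

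**Proof.** If $X$ is reflexive, (1) says that $\mathrm N(\Phi)=\bigcap_n\operatorname{cl}(\mathbb R_+G_{r_n}(\Phi))$. This proves sufficiency in (A).

For sufficiency in (B), Lemma 1 shows that the sets $G_{r_n}(\Phi)$ decide whether $\theta$ is a minimizer, and that they determine $\mathrm N(\Phi)$ if it is not. If it is, apply Theorem 3 or Theorem 4. Both formulas involve $\Phi$ only through the functions $d_{r_n}$.

For necessity, Lemma 13 of the Appendix gives a separable closed subspace $Y$ which is nonreflexive in case (A) and not quasi-reflexive in case (B). In case (A), take on $Y$ the two functions of Theorem 7 with $R=r_1$. In case (B), take those of Theorem 5 with $C=\{\theta\}$ and $C'=C_0=[-e,e]$, where $e$ is a unit vector of $Y$.

Extend each of these functions $\Phi$ by $+\infty$ outside $Y$, obtaining $\widehat\Phi\in\Gamma_0(X)$. Let $Q:X^*\to Y^*$ be the restriction map. Then $\partial\widehat\Phi(x)=Q^{-1}(\partial\Phi(x))$ for $x\in Y$, and $\partial\widehat\Phi$ is empty elsewhere. Hence

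$$
\mathrm N(\widehat\Phi)=Q^{-1}(\mathrm N(\Phi)),\qquad G_r(\widehat\Phi)=Q^{-1}(G_r(\Phi)).
$$

Since $Q$ is surjective, the two extensions still have equal data and different normal cones. ∎

We finally return to formulas (1) and (2). In both, $x\to\bar x$ continues to mean norm convergence. The topologies below need not be linear.

**Corollary 9.** *Let $X$ be a Banach space.*

(i) *There is a topology on $X^*$ for which (1) holds for all $\Phi\in\Gamma_0(X)$ if and only if $X$ is reflexive.*

(ii) *Suppose that $X$ is not quasi-reflexive, and delete the condition $\mu\langle\cdot,x-\bar x\rangle\to0$ from (2). Then no topology on $X^*$ makes the resulting formula valid for all $\Phi\in\Gamma_0(X)$.*

**Proof.** For a topology $\tau$, the right-hand side of (1) is $\bigcap_n\operatorname{cl}_\tau(\mathbb R_+G_{r_n}(\Phi))$. So (i) follows from Theorem 8(A) and [3].

The upper limit in (ii) is $\bigcap_{r>0}\operatorname{cl}_\tau E_r(\Phi)$, where

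$$
E_r(\Phi):=\{\mu u\mid\mu\ge0,\ u\in\partial\Phi(x),\ \|x\|\le r,\ |\mu\Phi(x)|\le r\}.
$$

Take $r_n=1/n!$ and the two functions used in the proof of Theorem 8(B). By Theorem 5(iii), $E_{r_n}(\widehat\Phi_C)\subset E_{2r_n}(\widehat\Phi_{C'})$, and the same holds with $C$ and $C'$ exchanged. The two upper limits are therefore equal, whereas the normal cones differ. ∎

**Remark 1.** At a minimizer $\bar x$, every $u\in\partial\Phi(x)$ satisfies $0\le\Phi(x)-\Phi(\bar x)\le\langle u,x-\bar x\rangle$. So the condition on function values in (2) is redundant there. Our examples, which are taken at minimizers, show that the condition on the pairing is the essential one.

## 7 Appendix: Auxiliary Lemmas

The first lemma is the only place where Theorem 4 uses quasi-reflexivity.

**Lemma 10.** *Let $X$ be a closed subspace of finite codimension in a normed space $E$. Let $P\subset E$ be a convex cone containing $\theta$, and let $A\subset E$ satisfy*

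$$
A\subset(A\cap rB_E)+P\qquad\text{for all }r>0.\tag{18}
$$

*Then $A\cap X\subset\operatorname{cl}(P\cap X)$.*

**Proof.** We use induction on $\dim E/X$. By (18), $A\subset\operatorname{cl}P$, which settles the case $E=X$. In general, let $\pi:E\to E/X$ be the quotient map.

Suppose first that $\pi(P)=E/X$. Lift a basis of $E/X$ and its negatives to $P$. This gives a constant $M$ such that each $w\in E/X$ has a preimage in $P$ of norm at most $M\|w\|$. For $a\in A\cap X$, choose $p_j\in P$ with $p_j\to a$. Since $\pi(p_j)\to\theta$, there are $p_j'\in P$ with $\pi(p_j')=-\pi(p_j)$ and $p_j'\to\theta$. Then $p_j+p_j'\in P\cap X$ and $p_j+p_j'\to a$.

Otherwise $\pi(P)$ is a convex cone different from the finite-dimensional space $E/X$, so it lies in a closed half-space. Hence some nonzero $\xi\in E^*$ vanishes on $X$ and is nonpositive on $P$. It is then nonpositive on $A$ too.

Let $a\in A\cap\ker\xi$, and write $a=a'+p$ as in (18). The numbers $\xi(a')$ and $\xi(p)$ are nonpositive and sum to zero, so both vanish. Thus $A\cap\ker\xi$ and $P\cap\ker\xi$ satisfy (18) in $\ker\xi$. This space contains $X$ with smaller codimension, and the induction hypothesis applies. ∎

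The next system is a variant of the one in [6]. Its rows have prescribed weak\* limits and are fitted to the gaps of $(r_n)$.

**Lemma 11.** *Let $X$, $(r_n)$ and $C_0$ be as in Theorem 5, and let $(h_m)\subset B_{X^*}$. There exist integers $n_1<n_2<\cdots$, vectors $\zeta_m\in X^{**}$, a linearly independent sequence $(g_i)\subset B_{X^*}$, and a partition of $\mathbb N$ into infinite sets $I_m$, such that (5)–(8) hold with $\alpha_m=r_{n_m+1}$ and $\beta_m=r_{n_m}$.*

**Proof.** Let $(x_k)$ be dense in $X$. At stage $m$ we choose $\zeta_m$, $n_m$, a functional $\chi_m\in X^{***}$, and functionals $g_{1,m},\dots,g_{m,m}\in X^*$.

The subspace $Z_m:=X+\operatorname{span}\{\zeta_1,\dots,\zeta_{m-1}\}$ is closed and has infinite codimension in $X^{**}$. It therefore contains no subspace of finite codimension. So we can choose $\zeta_m\notin Z_m$ with

$$
\chi_j(\zeta_m)=0\quad(j<m),\qquad\zeta_m(g_{j,k})=0\quad(j\le k<m).\tag{19}
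$$

Normalize it so that $\operatorname{dist}(\zeta_m,Z_m)=3$. The Hahn–Banach theorem gives $\xi_m\in X^{***}$ with

$$
\|\xi_m\|=1/3,\qquad\xi_m|_{Z_m}=0,\qquad\xi_m(\zeta_m)=1.
$$

The vectors $\zeta_1,\dots,\zeta_m$ are linearly independent modulo the closed subspace $X$. Hence $h_m$ has an extension $\tilde h_m\in X^{***}$ which vanishes at all of them.

Since $r_n\to0$ and $\liminf_nr_{n+1}/r_n=0$, we can choose $n_m$, larger than the previous indices, so that (5) holds and $m\alpha_m\|\tilde h_m\|\le1/3$. Put $\chi_m:=\xi_m+m\alpha_m\tilde h_m$. Then

$$
\|\chi_m\|\le2/3,\qquad\chi_m|_X=m\alpha_mh_m,\qquad\chi_m(\zeta_j)=\delta_{jm}\quad(j\le m).\tag{20}
$$

For $j=1,\dots,m$ in turn, use Helly's theorem to choose $g_{j,m}\in X^*$ of norm less than $1$ which agrees with $\chi_j$ at $\zeta_1,\dots,\zeta_m$, at $x_1,\dots,x_m$, and on a finite $(\alpha_j/2)$-net of $C_0$. The admissible functionals form a nonempty relatively open subset of an infinite-dimensional affine space. We may thus take $g_{j,m}$ outside the span of all those chosen earlier. This completes stage $m$.

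Enumerate the functionals $g_{m,k}$, $m\le k$, as $(g_i)$, and let $I_m$ correspond to the row $(g_{m,k})_{k\ge m}$.

By (19) and (20), $\chi_m(\zeta_j)=\delta_{jm}$ for all $j$ and $m$. Hence $\zeta_j(g_{m,k})=\delta_{jm}$ when $j\le k$. When $j>k$, the same equality follows from (19). This proves (6).

Finally, $g_{m,k}-m\alpha_mh_m$ has norm at most $2$. It vanishes at $x_1,\dots,x_k$, which gives (7), and on an $(\alpha_m/2)$-net of $C_0$, which gives (8). ∎

The following is a form of James' triangular system [8].

**Lemma 12.** *Let $X$ be separable and nonreflexive, and let $e\in X$ and $b\in X^*$ satisfy $b(e)=1$. There are $M>2$, a weak\*-null sequence $(f_k)\subset B_{X^*}$ and a sequence $(z_j)\subset MB_X$ satisfying (15).*

**Proof.** Take $\zeta\in X^{**}\setminus X$. After subtracting $\zeta(b)e$ and rescaling, we may assume that $\zeta(b)=0$ and $\operatorname{dist}(\zeta,X)=2$. Choose $\xi\in X^{***}$ with $\|\xi\|=1/2$, $\xi|_X=0$ and $\xi(\zeta)=1$. Put $M:=\|\zeta\|+1$, and let $(x_k)$ be dense in $X$.

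At step $k$, apply Helly's theorem twice. First choose $f_k\in B_{X^*}$ agreeing with $\xi$ at $\zeta,e,x_1,\dots,x_k,z_1,\dots,z_{k-1}$. Then choose $z_k\in MB_X$ agreeing with $\zeta$ at $b,f_1,\dots,f_k$. These choices give (15). The sequence $(f_k)$ is weak\*-null because it is bounded and $f_k(x_j)=0$ for $j\le k$. ∎

The last lemma is known (cf. [6]), and we include its short proof.

**Lemma 13.** *If all separable closed subspaces of $X$ are reflexive, respectively quasi-reflexive, then so is $X$.*

**Proof.** The reflexive case follows from the Eberlein–Šmulian theorem. For the other case put $o(E):=\dim E^{**}/E\in\{0,1,\dots,\infty\}$. By [5], $o(E)=o(Y)+o(E/Y)$ for every closed subspace $Y$ of a Banach space $E$.

The numbers $o(Y)$, for separable closed $Y\subset X$, are bounded, since countably many such subspaces lie in a single one. Choose $Y$ attaining the maximum. Every separable closed subspace of $X/Y$ has the form $Z/Y$ with $Z\supset Y$ separable and closed, and $o(Z/Y)=o(Z)-o(Y)=0$. Thus $X/Y$ is reflexive, and $o(X)=o(Y)<\infty$. ∎
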